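# The Minimax Rate of Neural Actor-Critic in Average-Reward CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural actor-critic methods for average-reward Constrained Markov Decision Processes (CMDPs) have recently reached the rate $\widetilde{\mathcal O}(T^{-1/2})$. These guarantees confine the critic to the Neural Tangent Kernel (NTK) regime, and their constants depend on the conditioning of the instance. We determine what is achievable for general networks and arbitrarily large state spaces. Suppose that every policy mixes in time $\tau$ and that action values are represented by a bounded-depth ReLU network with $p$ weights. Then the minimax error after $T$ transitions is
$$(p/T)^{1/(1+\tau\log_2|\mathcal A|)}.$$
If one known policy covers an optimal policy with coefficient $C$, it improves to $\sqrt{Cp/T}$ for large $T$. Both rates are tight up to logarithms when $\tau$, $|\mathcal A|$ and the number of constraints are fixed. One actor-critic algorithm attains both from a single trajectory. It uses critic training as a black box and converts the guarantee of any supervised regression method into bounds on the optimality gap and constraint violation. It needs no linearization, Fisher non-degeneracy, Bellman completeness, Slater condition or knowledge of $\tau$.

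## 1 Introduction

Average-reward CMDPs model continuing tasks in which an agent maximizes long-run reward subject to long-run constraints. In large state spaces they are commonly solved by actor-critic methods with neural critics. The basic statistical question is how many transitions are needed when a network of moderate size can represent the value functions.

The strongest existing answer is due to Naskar and Aggarwal (2026). Using a hierarchical Multilevel Monte Carlo (MLMC) critic, they bound the optimality gap and constraint violation by $\widetilde{\mathcal O}(T^{-1/2})$, up to approximation errors. Their critic has width $\Theta(T)$ and stays near its initialization, so it acts as a linear model and does not learn features. Their constants depend on the conditioning of the Fisher and temporal-difference matrices, and distribution shift is absorbed into a transferred approximation error. It has remained open whether $T^{-1/2}$ is achievable for general networks, and whether it is the right rate at all.

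The obstacle is the bias-cost tradeoff that they identify. A nonlinear critic is accurate only after training on a large sample, while the actor needs many updates. MLMC resolves this through the linear structure of the NTK regime. For a general critic, we instead make the number of updates polylogarithmic in $T$. This raises two difficulties. First, large updates move the policy to states on which the critic was not trained. Second, average-reward policy iteration has no discount factor to make it contract, and known linear rates depend on distribution mismatch coefficients that can be arbitrarily large.

We address the first difficulty by retraining the critic on the states visited by a tentative policy. In each round, we double the estimated gain required to change an action. We address the second by giving the current policy a small bonus, so that the stationary distribution can move only when the average reward improves.

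**Table 1.** Average-reward guarantees with function approximation, omitting logarithms and approximation errors. Here $\beta=1/(1+\tau\log_2|\mathcal A|)$.

| Reference | Critic | Constraints | Handles distribution shift by | Rate |
|---|---|---|---|---|
| Xu et al. (2025) | linear | ✓ | transferred error | $T^{-1/2}$ |
| Arda and Eryilmaz (2026) | linear | ✗ | coverage by every iterate | $T^{-1/2}$ |
| Satheesh et al. (2026) | NTK | ✓ | transferred error | $T^{-1/4}$ |
| Naskar and Aggarwal (2026) | NTK | ✓ | transferred error | $T^{-1/2}$ |
| **This paper** | any ReLU network | ✓ | coverage by one policy | $T^{-1/2}$, tight |
| **This paper** | any ReLU network | ✓ | mixing alone | $T^{-\beta}$, tight |

The paper makes three contributions.

- **Minimax Rates for Neural Critics.** We prove matching upper and lower bounds, with and without coverage (Corollary 1 and Theorem 2). Without coverage, the mixing time enters the exponent.
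- **A Reduction to Supervised Learning.** Any regression method can serve as the critic, and only a factor $\widetilde{\mathcal O}(m^2\tau^4)$ is lost in its sample size, where $m$ is the number of constraints (Theorem 1).
- **Fast Policy Improvement without Mismatch Coefficients.** The actor reaches its error floor in $\mathcal O(\tau^3\log^3T)$ updates, regardless of coverage and of the number of states (Theorem 3).

### 1.1 Related Works

**Average-Reward Constrained MDPs.** Tabular results include Wei et al. (2025) and Yu et al. (2026). Under general parameterization, the constrained results in Table 1 assume Fisher non-degeneracy and bounded transferred error. Naskar et al. (2026) show that these two assumptions, if imposed at every parameter in $\mathbb R^d$, already place the initial policy within the error floor. They propose alternative compatibility and conditioning assumptions.

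**Actor-Critic Methods with Neural Critics.** Ganesh et al. (2025) obtain the order-optimal discounted rate in the NTK regime. For average reward, Politex (Abbasi-Yadkori et al., 2019) accepts general critics but uses polynomially many of them. He et al. (2024) treat general classes by optimistic planning, under completeness and eluder-type conditions. The linear rates of Alfano et al. (2023) and Arda and Eryilmaz (2026) depend on mismatch coefficients.

**Reductions to Supervised Learning.** Our damped update comes from conservative policy iteration (Kakade and Langford, 2002). In discounted problems, Agarwal et al. (2023) obtain sample complexity $\varepsilon^{-3}$ with a covering restart distribution, and $\varepsilon^{-2}$ if every policy covers the optimum. With a finite or discounted horizon, nonstationary policies allow few supervised calls (Bagnell et al., 2003; Scherrer, 2014). Approximating average reward requires a horizon of order $1/\varepsilon$, which loses the rate. Retraining on the learner's own states follows Ross and Bagnell (2014). Cutting planes for the CMDP dual were used by Gladin et al. (2023).

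**Mixing and Coverage.** Hu and Wager (2023) and Mehrabi and Wager (2024) found exponents of the same form as $\beta$ in off-policy evaluation. Lemma 4(b) is a version of their observation that mixing implies weak overlap. We show that this exponent also governs optimal control with adaptive exploration. Our lower bound adapts the tree instances of Kearns et al. (2002) and Du et al. (2020).

## 2 Problem Setup

Consider a CMDP $(\mathcal S,\mathcal A,\mathcal P,u_0,\dots,u_m)$ with a standard Borel state space, $2\le|\mathcal A|<\infty$ and $m\ge1$. The reward $u_0$ and the constraint signals $u_1,\dots,u_m$ map $\mathcal S\times\mathcal A$ to $[-1,1]$. The learner observes states and signals along one trajectory of $T$ transitions, without resets. A *policy* $\pi$ is stationary and possibly randomized, and $P_\pi$ is its state kernel. All maps are assumed measurable.

We write $\nu[f]=\int f\,d\nu$, $\|f\|_\nu=\nu[f^2]^{1/2}$ and $\operatorname{sp}(f)=\sup f-\inf f$.

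**Assumption 1 (Mixing).** There is an integer $\tau\ge1$ such that $\|P_\pi^\tau(s,\cdot)-P_\pi^\tau(s',\cdot)\|_{\rm TV}\le1/2$ for all $\pi,s,s'$.

This holds in every finite ergodic CMDP, for example with $\tau$ equal to the uniform mixing time of Naskar and Aggarwal (2026). It remains true if $\tau$ is increased.

Each policy has a unique stationary distribution $d^\pi$. For a signal $u$, put $u_\pi(s)=\sum_a\pi(a|s)u(s,a)$ and $J_u^\pi=d^\pi[u_\pi]$, and abbreviate $J_j^\pi=J_{u_j}^\pi$. The problem is
$$\max_\pi\ J_0^\pi\quad\text{s.t.}\quad J_j^\pi\ge0,\quad j=1,\dots,m.$$
Let $\pi^*$ be a solution and $d^*=d^{\pi^*}$. The proofs use only its feasibility, so any feasible policy can serve as the benchmark.

A *mixture* draws one of finitely many policies and follows it. Its values $J_j$ are the corresponding weighted averages. It is an **$\varepsilon$-solution** if $J_0\ge J_0^{\pi^*}-\varepsilon$ and $J_j\ge-\varepsilon$ for all $j\ge1$.

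### 2.1 Lagrangian and Value Functions

For $\lambda\in\mathbb R_+^m$, the normalized Lagrangian signal is
$$u_\lambda=\frac{u_0+\sum_{j\ge1}\lambda_ju_j}{1+\|\lambda\|_1}.\tag{1}$$
For any signal $u$, define
$$V_u^\pi=\sum_{t\ge0}(P_\pi^tu_\pi-J_u^\pi),\qquad Q_u^\pi=u-J_u^\pi+\mathcal PV_u^\pi,\qquad A_u^\pi=Q_u^\pi-V_u^\pi.$$
These are linear in $u$. We omit the subscript when $u=u_\lambda$.

### 2.2 Neural Critic Estimation

A *training routine* $\mathsf{Fit}$ receives $n$ examples $(s,a,y)$ and a bound $Y$ on $|y|$. It returns a function $\mathcal S\times\mathcal A\to[-Y,Y]$. The algorithm only evaluates that function, so the architecture and optimizer are unrestricted.

The main example is least squares over a class $\mathcal F$ of ReLU networks, with the output clipped to $[-Y,Y]$. The networks act on an encoding $\phi(s,a)$ and share an architecture with $h$ layers and $p$ weights. All weights are trained, over an arbitrary compact set.

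## 3 Algorithm

The Multilevel Threshold Actor-Critic (MT-AC) takes as input $T$, a tolerance $\varepsilon$, the routine $\mathsf{Fit}$, and an exploratory policy $\pi_{\rm e}$, which may be uniform. Pseudocode is in Appendix A. Put
$$\mu=d^{\pi_{\rm e}},\qquad\ell=\lceil\log_2T\rceil,\qquad\eta=2^{-\ell}.$$
We first describe one *run* of the actor, for a fixed $\lambda$ and a guess $\tau$ of the mixing time. Its parameters are
$$\alpha=\frac1{8\tau},\qquad L=4\tau\ell,\qquad K=200\tau L\ell,\qquad B=24\tau\ell.\tag{2}$$
A run starts at $\pi_{\rm e}$ and has $B$ blocks of $K$ updates each. Block $b=0,\dots,B-1$ uses the bonus
$$\theta=\theta_b:=\max\{\eta,\,(1-\tfrac1{24\tau})^b\}.$$
The first policy of the current block is denoted by $\pi_0$.

An update chooses a *selector* $g:\mathcal S\to\mathcal A\cup\{\bot\}$ and replaces the current policy $\pi$ by
$$\pi^g(\cdot|s)=\begin{cases}\pi(\cdot|s),&g(s)=\bot,\\(1-\alpha)\pi(\cdot|s)+\alpha\mathbf 1\{\cdot=g(s)\},&\text{otherwise}.\end{cases}$$
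The *scores* of the options are
$$q(s,a)=Q^\pi(s,a),\qquad q(s,\bot)=\theta+\sum_a\pi(a|s)Q^\pi(s,a).\tag{3}$$
The *shortfall* of $g$ is $R^g(s)=\max_oq(s,o)-q(s,g(s))$. We want it to be small under a distribution that $g$ itself induces:
$$\mathcal D^g=\frac1L\sum_{t<L}\sigma P_{\pi^g}^t,\qquad\sigma=\tfrac12(\mu+d^{\pi_0}).\tag{4}$$

### 3.1 Critic Estimator

One example for a selector $g$ is collected in at most $4L$ transitions.

1. Choose $\pi_{\rm e}$ or $\pi_0$ by a fair coin and follow it for $L$ steps.
2. Follow $\pi^g$ for a uniformly random number of steps in $\{0,\dots,L-1\}$. Call the resulting state $s_0$.
3. Take a uniform action $a_0$, then follow $\pi$ for $2L-1$ steps.
4. Record $(s_0,a_0)$ and the labels $y_j=\sum_{t<L}u_j(s_t,a_t)-\sum_{L\le t<2L}u_j(s_t,a_t)$.

For each $j$, apply $\mathsf{Fit}$ to $n$ fresh examples with $Y=2L$. Combine the outputs with the weights in (1) to obtain an estimate $\widehat Q$ of $Q^\pi$.

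### 3.2 Multilevel Selector

Start with $g_0\equiv\bot$ and put $\delta_i=2^i\eta$. At level $i=0,\dots,2\ell-1$, train a critic $\widehat Q_i$ for the selector $g_i$, and form scores $\widehat q_i$ from it as in (3). Set
$$g_{i+1}(s)=\begin{cases}\arg\max_o\widehat q_i(s,o),&\text{if }\max_o\widehat q_i(s,o)-\widehat q_i(s,g_i(s))>\delta_i,\\ g_i(s),&\text{otherwise},\end{cases}\tag{5}$$
breaking ties in a fixed order. The actor uses $g_{2\ell}$. All levels estimate the same function $Q^\pi$, on different input distributions.

### 3.3 Dual Update

Let $N=14m^2\ell$ and $T_1=\lfloor T/(4N\ell^2)\rfloor$. A *query* at $\lambda$ makes $2\ell$ runs for each guess in $\{1,2,4,\dots,2^{\ell-1}\}$. Each run uses $n=\lfloor T_1/(8\ell BKL)\rfloor$, and guesses with $n=0$ are skipped.

Each returned policy $\pi$ is followed for $T_1$ steps to obtain empirical averages $\widehat J_j^\pi$. The query returns the policy that maximizes
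$$\widehat{\mathcal L}(\pi,\lambda)=\widehat J_0^\pi+\sum_{j\ge1}\lambda_j\big(\widehat J_j^\pi+\varepsilon/4\big).$$

Run $N$ steps of the central-cut ellipsoid method (bisection if $m=1$), starting from the ball circumscribed about $\Lambda=[0,T]^m$. If the center $\lambda^{(t)}$ lies outside $\Lambda$, cut parallel to a violated face. Otherwise query it, obtain $\pi^{(t)}$, and keep the half-space
$$\{\lambda:\widehat{\mathcal L}(\pi^{(t)},\lambda)\le\widehat{\mathcal L}(\pi^{(t)},\lambda^{(t)})\}.$$
Stop early if this affine function is constant. The output is the mixture whose weights $\zeta$ solve the linear program
$$\max_\zeta\min_{\lambda\in\Lambda}\sum_t\zeta_t\widehat{\mathcal L}(\pi^{(t)},\lambda).\tag{6}$$

**Remark 1 (Cost).** There are at most $2N\ell^2$ runs, each using at most $2T_1$ transitions including evaluation. The total is at most $T$. A policy is computed at a state from the values of its stored critics at that state. If $\tau$ is known, one guess suffices, and $\mathsf{Fit}$ is called only $\widetilde{\mathcal O}(m^3\tau^3)$ times.

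## 4 Assumptions and Main Results

The only further assumption is that $\mathsf{Fit}$ can learn action values from i.i.d. labeled data.

**Assumption 2 (Supervised Learning).** There is a nonincreasing function $\mathcal E(n)\ge1/n$ with the following property. Fix a policy $\pi$, an index $j$ and $Y\ge1$. Let $(s,a,y)$ satisfy $s\sim\mathcal D$ for some distribution $\mathcal D$, with $a$ uniform and independent of $s$, $|y|\le Y$ and $\mathbb E[y|s,a]=Q_{u_j}^\pi(s,a)$. Then the output $\widehat f$ of $\mathsf{Fit}$ on $n$ i.i.d. copies satisfies
$$\mathbb E\,\|\widehat f-Q_{u_j}^\pi\|^2_{\mathcal D\times{\rm Unif}}\le Y^2\mathcal E(n).$$

**Remark 2.** The function $\mathcal E$ includes approximation error and need not tend to zero. The assumption is used only for the policies and distributions that the algorithm generates. Unlike the critic assumption of Naskar and Aggarwal (2026), it involves distributions other than that of the evaluated policy, so neither assumption implies the other.

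**Definition 1 (Transfer Modulus).** For $x\ge0$, let
$$\Gamma(x)=\sup\{d^*[f]:\ 0\le f\le1,\ \|f\|_\mu\le x\}.$$
The *coverage coefficient* is $C^*=\|dd^*/d\mu\|_\mu^2$, taken to be infinite if the density does not exist.

**Theorem 1 (Reduction).** There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, and suppose that $n_T:=\lfloor T/(c_0m^2\tau^4\ell^8)\rfloor\ge1$. If
$$c_0\,\tau^3\ell^5\,\Gamma\Big(\sqrt{|\mathcal A|\,\mathcal E(n_T)}\Big)\le\varepsilon\le1,$$
then MT-AC returns an $\varepsilon$-solution with probability at least $1-2/T$.

Recall that $\beta=1/(1+\tau\log_2|\mathcal A|)$. Below, $\widetilde{\mathcal O}$ hides only absolute constants and powers of $\log T$ and $\log(2p)$.

**Corollary 1 (Neural Critics).** Let Assumption 1 hold and let $\mathsf{Fit}$ be least squares over the networks of Section 2.2. Suppose that $\inf_{f\in\mathcal F}\|f-Q_{u_j}^\pi\|^2_{\mathcal D\times{\rm Unif}}\le\varepsilon_{\rm app}$ for all $\pi,j,\mathcal D$. Then the conclusion of Theorem 1 holds for all $\varepsilon\in[\varepsilon_T,1]$, with either of the following thresholds.

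(a) If $\pi_{\rm e}$ is uniform, with no coverage assumption,
$$\varepsilon_T=\widetilde{\mathcal O}\left(\tau^3\Big(\frac{m^2ph}T+\varepsilon_{\rm app}\Big)^{\beta}\right).$$

(b) For any $\pi_{\rm e}$,
$$\varepsilon_T=\widetilde{\mathcal O}\left(\tau^3\sqrt{C^*|\mathcal A|\Big(\frac{m^2\tau^4ph}T+\varepsilon_{\rm app}\Big)}\right).$$

**Theorem 2 (Lower Bounds).** Fix $\tau$, $\mathcal A$, and integers $M\ge1$ and $T\ge2M$. In each case below, there is a family of finite ergodic CMDPs with the following properties. They satisfy Assumption 1 and have one constraint, which every policy satisfies strictly. Moreover, $\varepsilon_{\rm app}=0$ for a known one-hidden-layer architecture with $p=\mathcal O(M|\mathcal A|\ell^2)$. Every algorithm that outputs a mixture after $T$ transitions has, on some member, expected optimality gap at least:

(a) $\dfrac1{256\,\tau}\Big(\dfrac MT\Big)^\beta$;

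(b) $\dfrac1{512}\sqrt{\dfrac{CM}{\tau T}}$, if $\tau\ge2$, $C\ge8$, and $T/M$ is large enough in terms of $C,\tau,|\mathcal A|$. In this case every member has $C^*\le C$ for uniform $\pi_{\rm e}$.

**Remark 3 (Optimality).** For fixed $\tau,|\mathcal A|,m,h$, the upper and lower bounds agree in $p$, $T$ and $C$ up to logarithms. Thus ergodicity and a realizable critic give a uniform $T^{-1/2}$ rate only when $\tau=1$ and $|\mathcal A|=2$. This is consistent with Table 1, where the earlier constants and error floors depend on the instance. For a fixed finite ergodic CMDP, $C^*\le1/\min_s\mu(s)<\infty$, so Corollary 1(b) recovers $\widetilde{\mathcal O}(T^{-1/2})$.

**Remark 4 (Feature Learning).** Suppose $\mathcal P(\cdot|s,a)=\sum_i\psi_i(s,a)\nu_i$ for finitely many distributions $\nu_i$, where an unknown network computes $\psi$ and the signals. Every action-value function is then that network followed by an affine layer. Corollary 1 applies with $\varepsilon_{\rm app}=0$, although the features must be learned. Nonparametric guarantees also transfer: if $\mathcal E(n)=\widetilde{\mathcal O}(n^{-\gamma})$, the rates are $T^{-\gamma/2}$ with coverage and $T^{-\gamma\beta}$ without it.

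**Remark 5 (Scope).** The guarantees concern the returned mixture, not regret during learning. The powers of $\tau$ and $m$ are not claimed to be optimal. The algorithm is efficient relative to $\mathsf{Fit}$, but exact least squares over networks can be computationally hard.

## 5 Proof Sketch

The proof of Theorem 1 has five steps, with complete arguments in the appendices. In Steps 2–4, $\tau$ is a guess for which Assumption 1 holds, and
$$BKL\le2^\ell.\tag{7}$$
Every run that is not skipped satisfies (7). It implies $L\ge8\tau$, $8\tau K\le2^\ell$ and $\eta\le1/4$.

**Step 1. Optimality Gap and Constraint Violation.** Errors in the Lagrangian grow with $\|\lambda\|_1$. The slack $\varepsilon/4$ in $\widehat{\mathcal L}$ cancels this growth, so no Slater condition is needed.

**Lemma 1.** Let $m\le T$ and $8/T\le\varepsilon\le1$. Suppose all estimates $\widehat J_j^\pi$ are accurate to $\varepsilon/8$. Suppose also that in each query some run returns $\pi$ with $J_{u_\lambda}^\pi\ge J_{u_\lambda}^{\pi^*}-\varepsilon/8$. Then the output is an $\varepsilon$-solution.

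**Step 2. Lagrangian Error.** Let $\mathrm{err}_{b,k}=\|R^g\|_{\mathcal D^g}$ for the selector $g$ used in update $k$ of block $b$.

**Theorem 3 (Actor Bound).** For any choice of selectors, the final policy $\pi$ of a run satisfies
$$J^{\pi^*}-J^\pi\le7\eta+3\sum_{b<B}\sum_{k<K}\Gamma\Big(\frac{\mathrm{err}_{b,k}}{7\tau}\Big).$$

If a block gains little, the bonus forces all its stationary distributions to share half their mass. We compare the value functions on this shared part with their averages under a policy halfway between $\pi_0$ and $\pi^*$. A large remaining gap would force a bounded quantity to grow exponentially.

**Remark 6 (Exact Evaluation).** Take greedy selectors for the exact scores and uniform $\pi_{\rm e}$. Then all errors vanish, and $\Gamma(0)=0$ by Lemma 4(b). So $\mathcal O(\tau^3\log^3(2\tau/\varepsilon))$ exact policy evaluations solve any MDP satisfying Assumption 1 to accuracy $\varepsilon$.

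**Step 3. Selector Analysis.** Let $\xi_i(s)=\max_a|\widehat Q_i(s,a)-Q^\pi(s,a)|$. The next lemma measures each critic only on its own training distribution.

**Lemma 2.** The selector $g=g_{2\ell}$ satisfies $\|R^g\|_{\mathcal D^g}\le\eta+2\sum_{i<2\ell}\|\xi_i\|_{\mathcal D^{g_i}}$.

**Step 4. Critic Estimator Analysis.** The collected examples are close in total variation to i.i.d. examples with unbiased labels.

**Lemma 3.** Conditionally on the history before level $i$, we have $\mathbb E\|\xi_i\|_{\mathcal D^{g_i}}\le2L\sqrt{2|\mathcal A|\mathcal E(n)}$.

**Step 5. Distribution Shift.** The number of updates does not depend on coverage, which enters only through $\Gamma$.

**Lemma 4.** The function $\Gamma$ is concave and nondecreasing, $\Gamma(x)\ge\min\{x,1\}$, and $\Gamma(cx)\le c\,\Gamma(x)$ for $c\ge1$. Moreover:

(a) $\Gamma(x)\le\sqrt{C^*}\,x$ if $C^*<\infty$.

(b) If $\pi_{\rm e}$ is uniform, then $\Gamma(x)\le3(1+\log_2\frac1x)\,x^{2\beta}$ for $0<x\le1$.

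## 6 Conclusion

With a realizable neural critic, the minimax rate in mixing average-reward CMDPs is $T^{-1/(1+\tau\log_2|\mathcal A|)}$, and coverage by one policy restores $T^{-1/2}$. Both rates are attained by a reduction to ordinary regression. The optimal polynomial dependence on $\tau$ and the minimax regret remain open.

# Supplementary Materials

Throughout, $\kappa_t=2^{-\lfloor t/\tau\rfloor}$, so $\kappa_L=\eta^4$ and $\kappa_{L/2}=\eta^2$. Standard consequences of mixing are collected in Lemma 6. In particular, $0\le R^g\le7\tau$.

## A Pseudocode

**Algorithm 1: MT-AC**

1. Initialize the ellipsoid as the ball circumscribed about $\Lambda$.
2. For $t=1,\dots,N$, with center $\lambda^{(t)}$:
   - If $\lambda^{(t)}\notin\Lambda$, cut parallel to a violated face and continue.
   - Call Algorithm 2 $2\ell$ times for each guess with $n\ge1$, and evaluate each result for $T_1$ steps.
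   - Let $\pi^{(t)}$ maximize $\widehat{\mathcal L}(\cdot,\lambda^{(t)})$, and cut or stop as in Section 3.3.
3. Return the mixture (6).

**Algorithm 2: Actor run, given $\lambda,\tau,n$**

1. Set $\pi\leftarrow\pi_{\rm e}$.
2. For $b=0,\dots,B-1$, set $\pi_0\leftarrow\pi$ and $\theta\leftarrow\theta_b$, and repeat $K$ times:
   - Set $g_0\equiv\bot$.
   - For $i=0,\dots,2\ell-1$, train $\widehat Q_i$ as in Section 3.1 and form $g_{i+1}$ by (5).
   - Set $\pi\leftarrow\pi^{g_{2\ell}}$.
3. Return $\pi$.

## B Optimality Gap and Constraint Violation: Proof of Lemma 1

Write $\mathcal L_t=\widehat{\mathcal L}(\pi^{(t)},\cdot)$. At a queried point $\lambda=\lambda^{(t)}$, the hypotheses and the feasibility of $\pi^*$ give
$$\mathcal L_t(\lambda)\ge J_0^{\pi^*}+\sum_j\lambda_jJ_j^{\pi^*}-(1+\|\lambda\|_1)\frac\varepsilon4+\|\lambda\|_1\frac\varepsilon4\ge J_0^{\pi^*}-\frac\varepsilon4.$$
We claim that
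$$\max_t\mathcal L_t(\lambda)\ge J_0^{\pi^*}-\frac\varepsilon4-\frac1T\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$
This is immediate if the method stops early. Otherwise let $\gamma=1/(2mT^2)$. Each cut multiplies the volume by at most $e^{-1/(2m+2)}$ (Grötschel et al., 1988), and the initial volume is at most $(\sqrt mT)^m$. Since $N>2m(m+1)\ln(\sqrt m/\gamma)$, the final volume is below $(\gamma T)^m$.

Hence some point $\lambda'\in(1-\gamma)\lambda+\gamma\Lambda$ was cut off. Face cuts remove no point of $\Lambda$, so $\mathcal L_t(\lambda')>\mathcal L_t(\lambda^{(t)})$ for some query $t$. The slopes of $\mathcal L_t$ have absolute value at most $2$, so $|\mathcal L_t(\lambda)-\mathcal L_t(\lambda')|\le2m\gamma T=1/T$. This proves (8).

By the minimax theorem, the value of (6) is at least the right side of (8). Let $\widehat J_j$ be the estimated values of the output mixture. Taking $\lambda=0$ gives $\widehat J_0\ge J_0^{\pi^*}-\varepsilon/4-1/T$. Taking $\lambda$ to be $T$ times the $j$th unit vector gives $T(\widehat J_j+\varepsilon/4)\ge-3$. Since $1/T\le\varepsilon/8$ and the estimates are accurate to $\varepsilon/8$, the output is an $\varepsilon$-solution. ∎

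## C Lagrangian Error Analysis: Proof of Theorem 3

Fix a block with bonus $\theta\in[\eta,1]$ and policies $\pi_0,\dots,\pi_K$. A subscript $k$ on $P,d,J,V,A$ refers to $\pi_k$. Let $R_k$ and $\mathrm{err}_k$ be the shortfall and error of the selector that produces $\pi_{k+1}$. Put
$$\Delta_k=J^{\pi^*}-J_k,\qquad e_k=7\tau\,\Gamma\Big(\frac{\mathrm{err}_k}{7\tau}\Big),\qquad E=\alpha\sum_{k<K}e_k.$$
Since $\mathrm{err}_k\le7\tau$, Lemma 4 gives $e_k\ge\mathrm{err}_k$.

**Lemma 5 (Progress in One Block).** $\Delta_K\le\max\{5\theta,\ \Delta_0-\frac\theta{4\tau}\}+3E+K\eta^2$.

*Proof.* **(i) Gain of the block.** Let $g$ be the selector at update $k$, and let $\chi_k=\mathbf 1\{g\ne\bot\}$. Define
$$W_k=\theta\chi_k+\big(\max_aA_k(\cdot,a)-\theta\big)_+\in[0,6\tau].$$
By (3), $W_k-R_k$ equals $A_k(s,g(s))$ where $g(s)\ne\bot$, and equals zero elsewhere. Lemma 6(c) therefore gives
$$\alpha(W_k-R_k)=J_{k+1}-J_k+(I-P_{k+1})(V_{k+1}-V_k).\tag{9}$$
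In particular, $J_{k+1}-J_k=\alpha\,d_{k+1}[W_k-R_k]$. Put
$$\Sigma=\alpha\sum_{k<K}d_{k+1}[W_k]\ge0.$$
For $t\ge L/2$, we have $d_{k+1}[R_k]\le\sigma P_{k+1}^t[R_k]+7\tau\eta^2$. Averaging over $L/2\le t<L$ and using (4) gives $d_{k+1}[R_k]\le2e_k+7\tau\eta^2$. Thus
$$\Delta_K\le\Delta_0-\Sigma+2E+K\eta^2.$$
This proves the lemma unless
$$\Delta_0>5\theta\qquad\text{and}\qquad\Sigma+E<\frac\theta{4\tau}.\tag{10}$$
We assume (10) and derive a contradiction.

**(ii) The stationary distributions overlap.** By Lemma 6(d) and $\theta\chi_k\le W_k$,
$$\sum_{k<K}\|d_{k+1}-d_k\|_{\rm TV}\le2\tau\alpha\sum_{k<K}d_{k+1}[\chi_k]\le\frac{2\tau\Sigma}\theta<\frac12.$$
The measure $\min_{k\le K}d_k$ dominates $d_0-\sum_{k<K}(d_k-d_{k+1})_+$, so its mass is at least $1/2$. Its normalization $\omega$ satisfies $\omega\le2d_k$ for every $k\le K$.

**(iii) A midpoint policy.** Let $d^\circ=(d^*+d_0)/2$, and let $\varphi\in[0,1]$ be the density of $d^*/2$ with respect to $d^\circ$. Define
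$$\pi^\circ(\cdot|s)=\varphi(s)\pi^*(\cdot|s)+(1-\varphi(s))\pi_0(\cdot|s).$$
The state-action measure $d^\circ\otimes\pi^\circ$ is the average of the stationary state-action measures of $\pi^*$ and $\pi_0$. Hence $d^\circ$ is stationary for $P_\circ=P_{\pi^\circ}$, and $J^{\pi^\circ}=J_0+\Delta_0/2$. Also $\omega\le4d^\circ$. Since $J_k-J_0\le\Sigma<\theta/4$, (10) gives $J^{\pi^\circ}-J_k\ge2\theta$.

For $k<K$, define
$$Z_k=V_k-V^{\pi^\circ},\qquad f_k=(P_\circ-I)Z_k,\qquad w_k=d^\circ[W_k],\qquad\Psi_k=\omega[Z_k]-d^\circ[Z_k].$$
By Lemma 6(c), $\max_aA_k(\cdot,a)\ge f_k+2\theta$, so $W_k\ge(f_k+\theta)_+$. Since $d^\circ[f_k]=0$,
$$w_k\ge\theta,\qquad w_k\ge d^\circ[(f_k)_+]=d^\circ[(-f_k)_+].\tag{11}$$
We have $\omega P_\circ^t\le4d^\circ$ for every $t$, so $|\omega P_\circ^t[f_k]|\le4w_k$. Telescoping gives
$$\Psi_k=-\sum_{t<L}\omega P_\circ^t[f_k]+(\omega P_\circ^L-d^\circ)[Z_k].$$
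As $\operatorname{sp}(Z_k)\le8\tau$ and $8\tau K\eta^4\le\theta$, it follows that
$$|\Psi_k|\le4Lw_k+8\tau\eta^4\le5Lw_k.\tag{12}$$

**(iv) Drift of $\Psi_k$.** Apply $\sum_{t<L}P_{k+1}^t$ to (9). With $\bar R_k=\frac1L\sum_{t<L}P_{k+1}^tR_k$, this gives
$$V_{k+1}-V_k=\alpha\sum_{t<L}P_{k+1}^tW_k-\alpha L\bar R_k+P_{k+1}^L(V_{k+1}-V_k)+\text{const}.\tag{13}$$
Jensen's inequality gives $\|\bar R_k\|_\sigma\le\mathrm{err}_k$. Hence $\|\bar R_k\|_\mu$ and $\|\bar R_k\|_{d_0}$ are both at most $2\,\mathrm{err}_k$. Applying Definition 1 to $\bar R_k/(7\tau)$ gives $d^*[\bar R_k]\le2e_k$, and therefore $d^\circ[\bar R_k]\le2e_k$.

Integrate (13) against $\omega-d^\circ$. Use $W_k\ge0$, $\bar R_k\ge0$ and $\omega P_{k+1}^t\le2d_{k+1}$, and keep only the term $t=0$ in $\sum_td^\circ P_{k+1}^t[W_k]$. For $k<K-1$, this yields
$$\Psi_{k+1}-\Psi_k\le-\alpha w_k+2L\alpha\,d_{k+1}[W_k]+2L\alpha e_k+8\tau\eta^4.$$
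Sum over $i\le k<j$, where $0\le i<j<K$. By (10), (11) and (12),
$$\alpha\sum_{k=i}^{j-1}w_k\le5L(w_i+w_j)+\frac{L\theta}2+\theta\le6L(w_i+w_j).\tag{14}$$

**(v) Contradiction.** We use a discrete form of the hole-filling argument of Widman (1971). Let $S_r=\sum_{|k-K/2|<r}w_k$. For $1\le r<K/2$, apply (14) with $i=K/2-r$ and $j=K/2+r$. It gives $\alpha S_r\le6L(S_{r+1}-S_r)$, so
$$S_{r+1}\ge\Big(1+\frac1{48\tau L}\Big)S_r\ge2^{1/(48\tau L)}S_r.$$
Since $S_1\ge\theta\ge2^{-\ell}$ and $K/2-1\ge96\tau L\ell$, we obtain $S_{K/2}\ge2^\ell$. But $S_{K/2}\le6\tau K<2^\ell$ by (7). ∎

*Proof of Theorem 3.* We show by induction that the gap at the start of block $b$ is at most $6\theta_b$ plus the sum of $3E+K\eta^2$ over earlier blocks. For $b=0$, the gap is at most $2$. The induction step follows from Lemma 5, because
$$\max\Big\{5\theta_b,\ 6\theta_b-\frac{\theta_b}{4\tau}\Big\}=6\theta_b\Big(1-\frac1{24\tau}\Big)\le6\theta_{b+1}.$$
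Finally, $\theta_B=\eta$, $BK\eta^2\le\eta$, and $3\alpha e_k\le3\Gamma(\mathrm{err}_k/(7\tau))$. ∎

## D Selector Analysis: Proof of Lemma 2

Write $R_i=R^{g_i}$, $\mathcal D_i=\mathcal D^{g_i}$ and $P_i=P_{\pi^{g_i}}$. Let $F_i$ be the indicator of the first case in (5). Every estimated score is within $\xi_i$ of the true score. We claim that, pointwise,
$$R_{i+1}+\delta_iF_i\le\min\{R_i,\delta_i\}+2\xi_i.\tag{15}$$
If $F_i=0$, then $R_{i+1}=R_i\le\delta_i+2\xi_i$. If $F_i=1$, then $R_{i+1}\le2\xi_i$ and $R_i-R_{i+1}>\delta_i-2\xi_i$. Both cases give (15).

The policies $\pi^{g_i}$ and $\pi^{g_{i+1}}$ differ by at most $\alpha F_i$ in total variation. By Lemma 6(a,d),
$$\|\sigma P_{i+1}^t-\sigma P_i^t\|_{\rm TV}\le\sum_{j<t}\big\|\sigma P_i^j(P_{i+1}-P_i)P_{i+1}^{t-1-j}\big\|_{\rm TV}\le\alpha\sum_{j<t}\kappa_{t-1-j}\,\sigma P_i^j[F_i].$$
Averaging over $t<L$ gives
$$\|\mathcal D_{i+1}-\mathcal D_i\|_{\rm TV}\le2\tau\alpha\,\mathcal D_i[F_i]=\tfrac14\mathcal D_i[F_i].$$

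Put $x_i=\|\min\{R_i,\delta_i\}\|_{\mathcal D_i}$. Since $\delta_{i+1}=2\delta_i$,
$$x_{i+1}^2\le\mathcal D_i[R_{i+1}^2]+\delta_{i+1}^2\|\mathcal D_{i+1}-\mathcal D_i\|_{\rm TV}\le\mathcal D_i[R_{i+1}^2+\delta_i^2F_i]\le\|R_{i+1}+\delta_iF_i\|_{\mathcal D_i}^2.$$
By (15), $x_{i+1}\le x_i+2\|\xi_i\|_{\mathcal D_i}$. We have $x_0\le\eta$. At the last level, $\delta_{2\ell}=2^\ell\ge7\tau$, so the truncation in $x_{2\ell}$ has no effect. Summing over $i$ proves the lemma. ∎

## E Critic Estimator Analysis: Proof of Lemma 3

Fix a signal $u=u_j$ and put $Q=Q_u^\pi$. Along a rollout, let $v_t=\mathbb E[u(s_t,a_t)\mid s_0,a_0]-J_u^\pi$. Then $Q(s_0,a_0)=\sum_{t\ge0}v_t$, and $|v_t|\le2\kappa_{t-1}\le4\kappa_t$ for $t\ge1$. The label bias $b=\mathbb E[y_j\mid s_0,a_0]-Q(s_0,a_0)$ therefore satisfies
$$|b|\le2\sum_{t\ge L}|v_t|\le16\tau\eta^4.$$

Define an ideal example as follows. Draw $s_0\sim\mathcal D^{g_i}$, a uniform action $a_0$, and a rollout label. If $b\ne0$, replace the label by $-2L\operatorname{sign}(b)$ with probability
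$$\frac{|b|}{|b|+2L+Q(s_0,a_0)\operatorname{sign}(b)}\le\frac{16\tau\eta^4}{2L-6\tau}\le2\eta^4.$$
The resulting label is bounded by $2L$ and has conditional mean exactly $Q$.

After the first $L$ steps of an actual example, the state law is within $\eta^4$ of $\sigma$, whatever the past. So each actual example is conditionally within $3\eta^4$ of an ideal one in total variation. Couple the examples sequentially. As $n\le1/\eta$, the data set is within $3\eta^3$ of $n$ independent ideal examples.

The squared prediction error never exceeds $(4L)^2$. Assumption 2 therefore bounds its expectation by
$$(2L)^2\big(\mathcal E(n)+12\eta^3\big)\le2(2L)^2\mathcal E(n).$$
By convexity, the same bound holds for the combination $\widehat Q_i$. Finally,
$$\|\xi_i\|^2_{\mathcal D^{g_i}}\le|\mathcal A|\,\|\widehat Q_i-Q^\pi\|^2_{\mathcal D^{g_i}\times{\rm Unif}},$$
and Jensen's inequality completes the proof. ∎

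## F Distribution Shift: Proof of Lemma 4

Monotonicity is immediate. The other general properties follow by taking convex combinations of admissible functions, constant functions, and $f/c$, respectively. Part (a) is the Cauchy–Schwarz inequality.

For (b), let $\rho=2^{-1/\tau}$ and $\mu_j=\mu P_{\pi^*}^j$. Note that $\kappa_{j-1}\le2\rho^j$. Since $\pi_{\rm e}$ is uniform, $P_{\pi^*}\le|\mathcal A|P_{\pi_{\rm e}}$, so $\mu_j\le|\mathcal A|^j\mu$. The measure $(\mu_j-\mu_{j-1})_+$ thus has $\mu$-density at most $|\mathcal A|^j$, and its mass is at most $2\rho^j$. Its density therefore has squared $L^2(\mu)$ norm at most $2(|\mathcal A|\rho)^j$. For admissible $f$ and any integer $H\ge0$,
$$d^*[f]=\mu[f]+\sum_{j=1}^H(\mu_j-\mu_{j-1})[f]+(d^*-\mu_H)[f]\le x+x\sum_{j=1}^H\sqrt{2(|\mathcal A|\rho)^j}+2\rho^{H+1}.$$
Choose the largest $H$ with $(|\mathcal A|/\rho)^H\le x^{-2}$, so that $H\le2\log_2(1/x)$. We have $\beta\le1/2$ and
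$$\rho=(|\mathcal A|/\rho)^{-\beta},\qquad|\mathcal A|\rho=(|\mathcal A|/\rho)^{1-2\beta}\ge1.$$
Hence $\rho^{H+1}\le x^{2\beta}$, and $x(|\mathcal A|\rho)^{j/2}\le x^{2\beta}$ for $0\le j\le H$. It follows that $d^*[f]\le(3+\sqrt2H)x^{2\beta}$, which proves (b). ∎

## G Proofs of Theorem 1 and Corollary 1

Below, $c_1,c_2,c_3$ are absolute constants that do not depend on $c_0$. Let $x=\sqrt{|\mathcal A|\mathcal E(n_T)}$, and consider the guess $\hat\tau\in[\tau,2\tau)$. For this guess, $8\ell BKL=\mathcal O(\tau^4\ell^5)$, while $T_1=\lfloor T/(56m^2\ell^3)\rfloor$. If $c_0$ is large, the guess belongs to the grid and has $T_1\ge n\ge n_T\ge1$. In particular,
$$\Gamma(x)\ge\min\{1,x\}\ge T_1^{-1/2}.\tag{16}$$

**Runs.** For this guess, Lemmas 2 and 3 give, conditionally on the history before a run,
$$\mathbb E\,\mathrm{err}_{b,k}\le\eta+4\ell\cdot2\sqrt2\,Lx\le49\hat\tau\ell^2x.$$
By Lemma 4 and Jensen's inequality, $\mathbb E\,\Gamma(\mathrm{err}_{b,k}/(7\hat\tau))\le7\ell^2\Gamma(x)$. Theorem 3 now yields
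$$\mathbb E\,(J^{\pi^*}-J^\pi)_+\le7\eta+21\ell^2BK\,\Gamma(x)\le c_1\tau^3\ell^5\Gamma(x)\le\varepsilon/16.$$
By Markov's inequality, each such run has gap at most $\varepsilon/8$ with conditional probability at least $1/2$. All $2\ell$ repetitions fail with probability at most $T^{-2}$. There are at most $N\le T$ queries, so every query contains a successful run with probability at least $1-1/T$.

**Evaluations.** While $\pi$ is followed, the variables
$$u(s_t,a_t)-J_u^\pi+V_u^\pi(s_{t+1})-V_u^\pi(s_t)$$
are martingale differences bounded by $6\tau$. This uses the true mixing time, whichever guess produced $\pi$. By Azuma's inequality, with probability at least $1-T^{-3}$,
$$|\widehat J_j^\pi-J_j^\pi|\le6\tau\sqrt{8\ell/T_1}+4\tau/T_1\le c_2\tau\sqrt\ell\,\Gamma(x)\le\varepsilon/8.$$
There are at most $T^2$ estimates, so all are accurate with probability at least $1-1/T$.

Finally, $n_T\ge1$ gives $m\le T$, and (16) gives $\varepsilon\ge8/T$. Lemma 1 proves Theorem 1. ∎

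*Proof of Corollary 1.* Divide the labels and the class $\mathcal F$ by $Y$, and apply Lemma 7. This verifies Assumption 2 with
$$\mathcal E(n)=c_3\,ph\log(2p)\,\frac{\log(2n)}n+2\varepsilon_{\rm app}.$$
Substitute this into Theorem 1. Lemma 4(a) gives part (b). Lemma 4(b) gives part (a), because $\log_2(1/x)\le\ell$ and $(|\mathcal A|\tau^4)^\beta=\mathcal O(1)$. If $n_T=0$ or $x>1$, the hidden factors can be chosen so that $\varepsilon_T>1$, and there is nothing to prove. ∎

## H Lower Bounds: Proof of Theorem 2

**Construction.** Let $\rho=2^{-1/\tau}$, so that $\rho\ge1/2$ and $1-\rho\ge1/(2\tau)$. Fix a depth $H\ge1$ and put
$$\varsigma=(1-\rho)\rho^{H-1}\le\tfrac12,\qquad\Delta=\min\left\{\frac14,\ \frac18\sqrt{\frac{M|\mathcal A|^H}{\varsigma T}}\right\}.$$
The states are $\mathsf{win}$, $\mathsf{out}$, and the *tree states* $(i,x)$, where $1\le i\le M$ and $x$ is a word over $\mathcal A$ of length less than $H$. The initial state is $\mathsf{out}$. The reward is $\mathbf 1\{s=\mathsf{win}\}$, and the constraint signal is identically $1$.

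An instance is specified by hidden words $z_1,\dots,z_M$ of length $H$. Define a kernel $\mathcal P^0$ as follows.

- If $|x|<H-1$, action $a$ moves $(i,x)$ to $(i,xa)$.
- If $|x|=H-1$, it leads to $\mathsf{win}$ with probability $\frac12+\Delta\mathbf 1\{xa=z_i\}$, and otherwise to $\mathsf{out}$.
- Both $\mathsf{win}$ and $\mathsf{out}$ lead to $\mathsf{out}$.

The actual kernel is $\mathcal P=\rho\mathcal P^0+(1-\rho)\nu$, with reset law $\nu=(1-\varsigma)\nu_0+\varsigma\nu_1$. Here $\nu_0$ is uniform on the roots and $\nu_1$ is uniform on all tree states. Every policy is irreducible and aperiodic. Each step contracts total variation by $\rho$, so Assumption 1 holds.

**Realizability.** Let $\widetilde Q^\pi$ and $\widetilde V^\pi$ be the $\rho$-discounted values under $\mathcal P^0$, which lie in $[0,1]$. Comparing Bellman equations gives $J_0^\pi=(1-\rho)\nu[\widetilde V^\pi]$ and shows that $Q_{u_0}^\pi-\widetilde Q^\pi$ is a constant in $[-1,0]$. The function $\widetilde Q^\pi$ equals $1$ at $\mathsf{win}$ and $0$ at $\mathsf{out}$. On tree states,
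$$\widetilde Q^\pi((i,x),a)=\rho^{H-|x|}\Big(\tfrac12+\Delta\,v^\pi_{i,|xa|}\,\mathbf 1\{xa\text{ is a prefix of }z_i\}\Big)$$
for some numbers $v^\pi_{i,j}\in[0,1]$.

Let $\phi(s,a)$ consist of indicators of $\mathsf{win}$, of the tree index, of the length $|xa|$, and of the letter at each position of $xa$. The unit
$$\operatorname{ReLU}\Big(\mathbf 1\{\text{tree}=i\}+\mathbf 1\{|xa|=j\}+\sum_{k\le j}\mathbf 1\{(xa)_k=z_{i,k}\}-j-1\Big)$$
indicates that the tree is $i$ and that $xa$ is the length-$j$ prefix of $z_i$. Connecting it to all letter indicators makes the architecture independent of $z$, with $\mathcal O(|\mathcal A|H)$ weights per unit. Add $H+1$ units that copy the length and $\mathsf{win}$ indicators. An affine output layer then represents every $Q_{u_0}^\pi$, as well as $Q_{u_1}^\pi=0$. The network has $\mathcal O(M|\mathcal A|H^2)$ weights, all in $[-H-1,H+1]$.

**Information bound.** For a word $z$ of length $H$, let $\pi[i,z]$ be the product of the action probabilities along $z$ in tree $i$. Extend this linearly to mixtures. Then $\sum_z\pi[i,z]=1$. A policy that follows the hidden words maximizes $\widetilde V^\pi$ at every state. Keeping only the contribution of $\nu_0$ gives
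$$J_0^{\pi^*}-J_0^\pi\ge\frac{\varsigma\Delta}4\cdot\frac1M\sum_i\big(1-\pi[i,z_i]\big).\tag{17}$$

Draw the hidden words independently and uniformly. Fix $i$ and condition on the other words. Let $\mathbb E_z$ refer to $z_i=z$, and let $\mathbb E_0$ refer to the model with the extra probability $\Delta$ removed from tree $i$. Let $N_z$ count the times the learner takes the last action of $z$ at the corresponding state of tree $i$.

To be at depth $H-1$ of tree $i$, the most recent reset must have landed in that tree. Either it came from $\nu_0$ exactly $H-1$ steps earlier, or it came from $\nu_1$. At any given time, each event has probability at most $\varsigma/M$. Thus $\sum_z\mathbb E_0N_z\le2\varsigma T/M$.

Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule bounds the KL divergence of the trajectory laws by $4\Delta^2\mathbb E_0N_z$. For the output $\widehat\pi$, Pinsker's inequality gives
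$$\mathbb E_z\widehat\pi[i,z]\le\mathbb E_0\widehat\pi[i,z]+\sqrt{2\Delta^2\mathbb E_0N_z}.$$
The average of the right side over $z$ is at most
$$|\mathcal A|^{-H}+\sqrt{\frac{4\Delta^2\varsigma T}{M|\mathcal A|^H}}\le\frac34.$$
By (17), some instance has expected gap at least
$$\frac{\varsigma\Delta}{16}\ge\frac1{128}\min\left\{\varsigma,\ \sqrt{\frac{\varsigma M|\mathcal A|^H}T}\right\}.\tag{18}$$

**Part (a).** Take the least $H$ with $(|\mathcal A|/\rho)^H\ge T/M$. Then $1\le H\le\ell$ and $M|\mathcal A|^H/T\ge\rho^H\ge\varsigma$, so the minimum in (18) is $\varsigma$. Minimality of $H$ gives $\rho^{H-1}>(M/T)^\beta$. Hence $\varsigma\ge(M/T)^\beta/(2\tau)$, which proves (a).

**Part (b).** Now $|\mathcal A|\rho\ge\sqrt2$. Take the largest $H$ with $8(|\mathcal A|\rho)^{H-1}\le C$, and let $T/M\ge|\mathcal A|^H/\varsigma$. Then $H\le\ell$, and the second term attains the minimum in (18). The claimed bound follows from
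$$\varsigma|\mathcal A|^H\ge\frac{(|\mathcal A|\rho)^H}{2\tau}\ge\frac C{16\tau}.$$

It remains to bound $C^*=\sum_sd^*(s)^2/\mu(s)$. Stationary distributions are linear in the reset law, and $(a,b)\mapsto a^2/b$ is jointly convex. On tree states, we may therefore treat $\nu_0$ and $\nu_1$ separately.

- For $\nu_0$, the sum is $(1-\rho)\sum_{j<H}(|\mathcal A|\rho)^j\le2(|\mathcal A|\rho)^{H-1}$.
- For $\nu_1$, every tree state has $\mu$-mass at least $(1-\rho)/(2M|\mathcal A|^{H-1})$, and every tree has $d^*$-mass at most $1/M$. The sum is at most $2|\mathcal A|^{H-1}/(1-\rho)$. With its weight $\varsigma$, it contributes at most $2(|\mathcal A|\rho)^{H-1}$.

The depth of the state evolves independently of the actions. Hence $d^*\le\frac32\mu$ at $\mathsf{win}$ and $\mathsf{out}$, and these states contribute at most $3/2$. In total, $C^*\le8(|\mathcal A|\rho)^{H-1}\le C$. ∎

## I Technical Lemmas

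**Lemma 6 (Consequences of Mixing).** Let Assumption 1 hold, let $\pi,\pi'$ be policies, and let $|u|\le1$.

(a) For every signed measure $\nu$ of total mass zero, $\|\nu P_\pi^t\|_{\rm TV}\le\kappa_t\|\nu\|_{\rm TV}$. Also $\operatorname{sp}(P_\pi^tf)\le\kappa_t\operatorname{sp}(f)$ and $\sum_{t\ge0}\kappa_t=2\tau$.

(b) Both $\|V^\pi\|_\infty$ and $\operatorname{sp}(V^\pi)$ are at most $4\tau$. Both $\|Q^\pi\|_\infty$ and $\operatorname{sp}(Q^\pi)$ are at most $6\tau$.

(c) $\sum_a\pi'(a|\cdot)A^\pi(\cdot,a)=J^{\pi'}-J^\pi+(P_{\pi'}-I)(V^\pi-V^{\pi'})$.

(d) Suppose $\|\pi'(\cdot|s)-\pi(\cdot|s)\|_{\rm TV}\le\alpha\chi(s)$ for all $s$. Then $\|\nu(P_{\pi'}-P_\pi)\|_{\rm TV}\le\alpha\nu[\chi]$ for every distribution $\nu$, and $\|d^{\pi'}-d^\pi\|_{\rm TV}\le2\tau\alpha\,d^{\pi'}[\chi]$.

*Proof.* Part (a) is submultiplicativity of the Dobrushin coefficient. For (b), the $t$th term of $V^\pi$ has supremum norm and span at most $2\kappa_t$, and $Q^\pi=u-J^\pi+\mathcal PV^\pi$. For (c), the left side equals $u_{\pi'}-J^\pi+(P_{\pi'}-I)V^\pi$; substitute $u_{\pi'}=J^{\pi'}+(I-P_{\pi'})V^{\pi'}$. The first claim of (d) follows from convexity of total variation. The second follows from (a) and the identity $d^{\pi'}-d^\pi=\sum_{t\ge0}d^{\pi'}(P_{\pi'}-P_\pi)P_\pi^t$. ∎

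The last lemma collects two published results.

**Lemma 7 (Least Squares over Networks).**

(a) (Györfi et al., 2002, Theorem 11.5.) Let $|y|\le1$ and $f^*(x)=\mathbb E[y|x]$. Let $\widehat f$ be the least-squares estimate from $n$ i.i.d. examples over a class $\mathcal F$ of pseudo-dimension $v\ge1$, clipped to $[-1,1]$. Then, for an absolute constant $c$ and every input law $\mathcal D$,
$$\mathbb E\|\widehat f-f^*\|_{\mathcal D}^2\le\frac{c\,v\log(2n)}n+2\inf_{f\in\mathcal F}\|f-f^*\|_{\mathcal D}^2.$$

(b) (Bartlett et al., 2019.) ReLU networks of a fixed architecture with $p$ weights and $h$ layers have pseudo-dimension $\mathcal O(ph\log(2p))$.
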